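# Second-Order Optimality Conditions for Sparse Optimization with Merely $C^1$ Data via a Second-Order Fermat Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We establish second-order necessary and sufficient optimality conditions for problems whose data are only continuously differentiable, with or without a sparsity constraint. This answers a question of Huyen, Jiao and Tuyen. The main result is a second-order Fermat rule. At every local minimizer $\bar x$ of a $C^1$ function $f$, the inverse of the limiting second-order subdifferential $\partial^2f(\bar x)$ contains the subdifferential of an explicit nonnegative function that is homogeneous of degree two. Consequently, every vector splits as $u+z$ with $z\in\partial^2f(\bar x)(u)$ and $\langle z,u\rangle\ge0$. No Lipschitz, Hölder, calmness or prox-regularity assumption is needed. We derive Lagrangian conditions for sparse programs and show that their additional hypotheses cannot be omitted. The rule extends to nonsmooth functions that obey a chain rule along curves, including all Clarke regular and all semialgebraic locally Lipschitz functions.

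**Keywords** Sparse optimization · second-order optimality conditions · limiting second-order subdifferential · $C^1$ data · path differentiability

**Mathematics Subject Classification** 49J52 · 49J53 · 90C30 · 90C46

## 1 Introduction

Sparse optimization looks for solutions with few nonzero entries, as required in compressed sensing, variable selection and portfolio design. Its basic model is
$$\min f(x)\quad\text{s.t.}\quad x\in\Phi,\ \ \|x\|_0\le s,$$
where $\Phi\subset\mathbb R^n$, $s\in(0,n)$ is an integer, and $\|x\|_0$ counts the nonzero entries of $x$. Beck and Eldar [5] studied first-order conditions for this model. Pan et al. [20, 21] introduced restricted constraint qualifications and obtained second-order conditions for $C^2$ data.

For $C^{1,1}$ data, second-order conditions go back to Hiriart-Urruty et al. [12]. Versions based on Mordukhovich's second-order subdifferentials [19] were given in [1, 13]. Recently, Huyen, Jiao and Tuyen [14, 15] treated sparse problems. Their necessary condition says that each critical direction $u$ admits some $z$ in the limiting second-order subdifferential $\partial^2L(\bar x)(u)$ of the Lagrangian with $\langle z,u\rangle\ge0$. In [14, Section 6] they ask for second-order conditions with merely $C^1$ data, and they point out that the question is open even without sparsity.

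Two groups of results go beyond $C^{1,1}$. The first asserts that the Fréchet second-order subdifferential is positive semidefinite at a minimizer. This was proved for $C^1$ functions under calmness assumptions in [2, 3, 7], and for prox-regular functions by Khanh et al. [16]. As stressed in [14], that subdifferential may be empty, and then the condition says nothing. Positive semidefiniteness of the larger, limiting construction is not necessary for optimality [7, Example 3.2].

The second group produces elements of the limiting second-order subdifferential. For prox-regular and subdifferentially continuous functions, the graph of the subdifferential is a Lipschitz manifold, and its tangent spaces supply such elements [9, 10]. If the function is also twice epi-differentiable, the theorem of Rockafellar and Zagrodny [23] places the subdifferential of half its second subderivative inside $\partial^2f$. Khanh et al. [17] solved coderivative inclusions under strong metric subregularity. A general $C^1$ function has none of these properties. Moreover, the condition of [14] cannot hold verbatim: for $f(x)=|x|^{3/2}$, the set $\partial^2f(0)(u)$ is empty for every $u\ne0$.

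This paper shows that minimality alone forces $\partial^2f(\bar x)$ to have a large nonnegative part. For a local minimizer $\bar x$ of a $C^1$ function $f$, put
$$\gamma(z):=\liminf_{\substack{x\to\bar x,\ t\to0^+\\ -\nabla f(x)/t\to z}}\frac{f(x)-f(\bar x)}{t^2}.$$
We prove that
$$u\in\partial\gamma(z)\quad\Longrightarrow\quad z\in\partial^2f(\bar x)(u)\ \text{ and }\ \langle z,u\rangle=2\gamma(z)\ge0. \tag{1}$$
It follows that
$$\big\{u+\tau z\,:\,z\in\partial^2f(\bar x)(u),\ \langle z,u\rangle\ge0\big\}=\mathbb R^n\qquad\forall\tau>0. \tag{2}$$
Condition (2) is never vacuous, and for $C^2$ functions it is equivalent to positive semidefiniteness of the Hessian. It has the form of Minty's range condition [18], although no monotonicity is present. Implication (1) is a counterpart of the Rockafellar–Zagrodny inclusion that needs neither prox-regularity nor twice epi-differentiability.

The proof uses no Taylor formula. We compare $f(x)-f(\bar x)$ with $\|\nabla f(x)\|^2$, as in Glaeser's inequality [11], and impose no relation between $\|x-\bar x\|$ and the scale $t$. The same argument gives Lagrangian conditions for sparse programs. Combined with a viability theorem, it also covers nonsmooth objectives.

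Section 2 collects the tools. Section 3 contains the Fermat rule and the necessary conditions, and Section 4 the sufficient conditions. Section 5 treats nonsmooth problems, and Section 6 concludes.

## 2 Preliminaries

The polar of a cone $P\subset\mathbb R^n$ is $P^\circ:=\{v:\langle v,u\rangle\le0\ \forall u\in P\}$. If $P$ is closed and convex, $\Pi_P$ denotes the projection onto $P$. We use the standard relations
$$y-\Pi_P(y)\in P^\circ,\qquad\langle y-\Pi_P(y),\Pi_P(y)\rangle=0,\qquad\nabla\tfrac12\|\Pi_P(\cdot)\|^2=\Pi_P. \tag{3}$$
We write $\overline{\mathbb R}:=\mathbb R\cup\{+\infty\}$, and $\delta_X$ is the indicator function of a set $X$.

**Definition 2.1** (see [19, 22]). Let $x\in X\subset\mathbb R^n$, and let $\varphi:\mathbb R^n\to\overline{\mathbb R}$ be finite at $x$.

(i) The *contingent cone* $T_X(x)$ consists of all limits of $(x_k-x)/t_k$ with $x_k\in X$ and $t_k\to0^+$. The *Fréchet normal cone* is $\widehat N_X(x):=T_X(x)^\circ$. The *limiting normal cone* $N_X(x)$ consists of all limits of $v_k\in\widehat N_X(x_k)$ with $x_k\to x$ in $X$.

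(ii) The *Fréchet subdifferential* $\widehat\partial\varphi(x)$ consists of all $v$ with $\varphi(y)\ge\varphi(x)+\langle v,y-x\rangle+o(\|y-x\|)$. The *limiting subdifferential* $\partial\varphi(x)$ consists of all limits of $v_k\in\widehat\partial\varphi(x_k)$ with $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$.

(iii) For $p\in\partial\varphi(x)$, the *limiting second-order subdifferential* is
$$\partial^2\varphi(x,p)(u):=\{z:(z,-u)\in N_{\operatorname{gph}\partial\varphi}(x,p)\}.$$
If $\varphi$ is $C^1$, we omit $p=\nabla\varphi(x)$. In that case, replacing $N$ by $\widehat N$ defines the *Fréchet second-order subdifferential* $\widehat\partial^2\varphi(x)$.

The graph of $\partial^2\varphi(x,p)$ is a closed cone. If $\psi=a\varphi+\langle b,\cdot\rangle+\frac c2\|\cdot-x\|^2$ with $a>0$, then the graphs of $\partial\psi$ and $\partial\varphi$ differ by an affine isomorphism, which gives
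$$\partial^2\psi(x,ap+b)(u)=a\,\partial^2\varphi(x,p)(u)+cu. \tag{4}$$
For a $C^1$ function, $\partial^2\varphi(x)(0)=\{0\}$ exactly when $\nabla\varphi$ is Lipschitz around $x$ [22, Theorem 9.40].

**Lemma 2.1** (see [22, 6.6, 6.12, 6.14, 6.27, 6.42 and 8.5]). *Let $X,Y\subset\mathbb R^n$ be locally closed at $x\in X\cap Y$.*

(i) *If $x_k\to x$ in $X$, $v_k\in N_X(x_k)$ and $v_k\to v$, then $v\in N_X(x)$.*

(ii) *If a $C^1$ function $\theta$ has a local minimum on $X$ at $x$, then $-\nabla\theta(x)\in N_X(x)$.*

(iii) *$N_{T_X(x)}(d)\subset N_X(x)$ for every $d\in T_X(x)$.*

(iv) *If $N_X(x)\cap(-N_Y(x))=\{0\}$, then $N_{X\cap Y}(x)\subset N_X(x)+N_Y(x)$.*

(v) *Let $X=\{y\in E:\phi(y)\in D\}$, where $E$ is a subspace, $\phi$ is $C^1$, and $D$ is closed and convex. If no nonzero $\lambda\in N_D(\phi(x))$ satisfies $\nabla\phi(x)^\top\lambda\in E^\perp$, then*
$$N_X(x)=\widehat N_X(x)=\nabla\phi(x)^\top N_D(\phi(x))+E^\perp.$$

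(vi) *If $v\in\widehat\partial\varphi(x)$, there is a $C^1$ function $\theta$ with $\theta\le\varphi$ near $x$, $\theta(x)=\varphi(x)$ and $\nabla\theta(x)=v$.*

The following case of Haddad's viability theorem is needed only in Section 5.

**Theorem 2.1** (see [4, Chapter 4, Section 2]). *Let $Y\subset\mathbb R^N$ be locally compact, and let $K\subset\mathbb R^N$ be compact and convex with $K\cap T_Y(y)\neq\emptyset$ for all $y\in Y$. Then each point of $Y$ is the initial point of a Lipschitz curve $y:[0,a]\to Y$, $a>0$, with $\dot y(t)\in K$ almost everywhere.*

## 3 Second-Order Necessary Optimality Conditions

### 3.1 Unconstrained Optimization

We first isolate the two properties that the main argument uses.

**Definition 3.1.** Let $\varphi:\mathbb R^n\to\overline{\mathbb R}$ be lower semicontinuous, and let $(\bar x,0)\in G\subset\mathbb R^n\times\mathbb R^n$. The pair $(\varphi,G)$ is *admissible at* $\bar x$ if $(\bar x,0)$ has an open neighborhood $W$ such that:

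(a) $G\cap W$ is closed in $W$, and $\varphi(\bar x)\le\varphi(x)<+\infty$ for all $(x,p)\in G\cap W$;

(b) if $\Theta$ is $C^1$ around $(x,p)\in G\cap W$, and $(x',p')\mapsto\varphi(x')+\Theta(x',p')$ has a local minimum on $G$ at $(x,p)$, then
$$-(p,0)-\nabla\Theta(x,p)\in N_G(x,p).$$

For an admissible pair we define, with $\inf\emptyset=+\infty$,
$$\gamma(z):=\inf\Big\{\liminf_{k\to\infty}\frac{\varphi(x_k)-\varphi(\bar x)}{t_k^2}\,:\,t_k\to0^+,\ (x_k,p_k)\in G,\ x_k\to\bar x,\ -\frac{p_k}{t_k}\to z\Big\}. \tag{5}$$

**Lemma 3.1.** *Let $(\varphi,G)$ be admissible at $\bar x$.*

(i) *The function $\gamma$ is lower semicontinuous and nonnegative, $\gamma(0)=0$, and $\gamma(\sigma z)=\sigma^2\gamma(z)$ for $\sigma>0$.*

(ii) *If $u\in\partial\gamma(z)$, then $(z,-u)\in N_G(\bar x,0)$ and $\langle z,u\rangle=2\gamma(z)$.*

*Proof.* We may assume that $\varphi(\bar x)=0$.

(i) The sequences in (5) satisfy $(x_k,p_k)\to(\bar x,0)$, so $\gamma\ge0$ by (a). The choice $(x_k,p_k)=(\bar x,0)$ gives $\gamma(0)=0$. Replacing $t_k$ by $t_k/\sigma$ gives homogeneity.

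Let $z_k\to z$ and $\gamma(z_k)\le v_k\to v\in\mathbb R$. For each $k$, choose $t_k\in(0,1/k)$ and $(x_k,p_k)\in G$ with
$$\|x_k-\bar x\|<\tfrac1k,\qquad\|p_k/t_k+z_k\|<\tfrac1k,\qquad\varphi(x_k)/t_k^2<v_k+\tfrac1k.$$
These sequences show that $\gamma(z)\le v$, so $\gamma$ is lower semicontinuous. Taking $z_k=z$ and $v_k=\gamma(z)$, we also see that a finite value $\gamma(z)$ is the limit of $\varphi(x_k)/t_k^2$ along some sequences as in (5).

(ii) Both conclusions survive the limit in the definition of $\partial\gamma$, so we may assume that $u\in\widehat\partial\gamma(z)$. By Lemma 2.1(vi), there are $r>0$ and a $C^1$ function $\theta$ with
$$\theta(z)=\gamma(z),\qquad\nabla\theta(z)=u,\qquad\theta(z')\le\gamma(z')\ \text{ whenever }\|z'-z\|\le r.$$
The function $\sigma\mapsto\sigma^2\gamma(z)-\theta(\sigma z)$ has a local minimum at $\sigma=1$. Hence $\langle z,u\rangle=2\gamma(z)$.

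Choose sequences as in (5) with $\varphi(x_k)/t_k^2\to\gamma(z)$, and put
$$\Psi_k(x,p):=\frac{\varphi(x)}{t_k^2}-\theta\Big(-\frac p{t_k}\Big)+\Big\|\frac p{t_k}+z\Big\|^2+\frac{\|x-x_k\|^2}{t_k^2},$$
$$G_k:=\big\{(x,p)\in G\,:\,\|x-x_k\|\le t_k,\ \|p/t_k+z\|\le r\big\}.$$
For large $k$, the set $G_k$ is a compact subset of $W$ that contains $(x_k,p_k)$. Thus $\Psi_k$ attains its minimum on $G_k$ at some $(x_k',p_k')$. Set
$$y_k:=(x_k'-x_k)/t_k,\qquad z_k':=-p_k'/t_k.$$
Passing to a subsequence, we have $y_k\to y$ and $z_k'\to z'$ with $\|z'-z\|\le r$. Since $x_k'\to\bar x$, the sequences $t_k$ and $(x_k',p_k')$ compete in the definition of $\gamma(z')$. Since also $\Psi_k(x_k,p_k)\to0$, we obtain
$$0\ge\liminf_{k\to\infty}\Psi_k(x_k',p_k')\ge\gamma(z')-\theta(z')+\|z'-z\|^2+\|y\|^2.$$
Therefore $z'=z$ and $y=0$.

For large $k$, both inequalities defining $G_k$ are thus strict at $(x_k',p_k')$. So this point is a local minimizer of $t_k^2\Psi_k$ on $G$. Applying (b) and dividing by $t_k$, we get
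$$\big(z_k'-2y_k,\ -\nabla\theta(z_k')-2(z-z_k')\big)\in N_G(x_k',p_k').$$
As $(x_k',p_k')\to(\bar x,0)$, Lemma 2.1(i) yields $(z,-u)\in N_G(\bar x,0)$. ∎

**Theorem 3.1** (second-order Fermat rule). *Let $\bar x$ be a local minimizer of a $C^1$ function $f$, and define $\gamma$ by (5) with $\varphi=f$ and $G=\operatorname{gph}\nabla f$.*

(i) *If $u\in\partial\gamma(z)$, then $z\in\partial^2f(\bar x)(u)$ and $\langle z,u\rangle=2\gamma(z)\ge0$.*

(ii) *For every $w\in\mathbb R^n$ and $\tau>0$, there exist $u\in\mathbb R^n$ and $z\in\partial^2f(\bar x)(u)$ such that*
$$u+\tau z=w\qquad\text{and}\qquad\langle z,u\rangle\ge0.$$

(iii) *If $f(x)\ge f(\bar x)+\frac c2\|x-\bar x\|^2$ near $\bar x$ with $c>0$, then for every $z\in\mathbb R^n$ there exists $u$ such that $z\in\partial^2f(\bar x)(u)$ and $\langle z,u\rangle\ge c\|u\|^2$.*

*Proof.* (i) Property (a) is clear. Property (b) follows from Lemma 2.1(ii), because $p=\nabla f(x)$ on $G$. Now apply Lemma 3.1.

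(ii) By Lemma 3.1(i), the function $\gamma+\frac\tau2\|\cdot\|^2-\langle w,\cdot\rangle$ is proper, lower semicontinuous and coercive. Let $z$ be a minimizer. Then $u:=w-\tau z\in\widehat\partial\gamma(z)$, and (i) applies.

(iii) Apply (ii) to $f-\frac c2\|\cdot-\bar x\|^2$ with $\tau=1/c$ and $w=z/c$. By (4), we obtain $u$ and $z'$ with $z=z'+cu\in\partial^2f(\bar x)(u)$ and $\langle z',u\rangle\ge0$. ∎

**Remark 3.1.** (i) If $f$ is $C^2$ with Hessian $H$ at $\bar x$, condition (2) is equivalent to $H\succeq0$. Indeed, if $H\succeq0$, take $u=(I+\tau H)^{-1}w$. Otherwise, (2) fails when $w$ is an eigenvector for a negative eigenvalue and $\tau$ is small.

(ii) For $f(x)=|x|^{3/2}$ we have $\gamma\equiv0$ and $\partial^2f(0)(0)=\mathbb R$, so (2) holds with $u=0$. Thus the splitting in (2) accounts for both finite and infinite curvature.

(iii) Suppose that $x$ is any point with $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\frac\rho2\|y-x\|^2$ for $y$ near $x$. By Theorem 3.1(iii) and (4), for each $r>\rho$ the regularized Newton inclusion
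$$-\nabla f(x)\in\partial^2f(x)(u)+ru$$
has a solution with $\langle\nabla f(x),u\rangle\le-(r-\rho)\|u\|^2$. The strong metric subregularity used in [17, Theorem 3.1] is not required here.

### 3.2 Optimization with Geometric Constraints

The next theorem confines the direction $u$ to a prescribed convex cone.

**Theorem 3.2.** *Let $X\subset\mathbb R^n$ be closed, $\bar x\in X$ and $c\ge0$. Let $\psi$ be a $C^1$ function with*
$$\psi(x)\ge\psi(\bar x)+\langle\nabla\psi(\bar x),x-\bar x\rangle+\tfrac c2\|x-\bar x\|^2\quad\text{for all }x\in X\text{ near }\bar x.$$
*Let $P$ be a closed convex cone such that $N_X(\bar x)\subset P^\circ$ and*
$$\partial^2\psi(\bar x)(0)\cap(-P^\circ)=\{0\}. \tag{6}$$
*Then, for every $w\in\mathbb R^n$ and $\tau>0$, there exist $u\in P$ and $z\in\partial^2\psi(\bar x)(u)$ such that*
$$w-u-\tau z\in P^\circ\qquad\text{and}\qquad\langle z,u\rangle\ge\tfrac1\tau\langle w-u,u\rangle\ge c\|u\|^2. \tag{7}$$

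*Proof.* The first inequality in (7) follows from the inclusion in (7) and $u\in P$. We prove the other two assertions.

Assume first that $\nabla\psi(\bar x)=0$, $c=0$ and $\tau=1$. Put
$$G:=\operatorname{gph}\nabla\psi\cap(X\times\mathbb R^n).$$
As in Theorem 3.1, the pair $(\psi,G)$ is admissible at $\bar x$. Let $\gamma$ be given by (5). Condition (6) and the inclusion $N_X(\bar x)\subset P^\circ$ allow us to use Lemma 2.1(iv), which gives
$$N_G(\bar x,0)\subset N_{\operatorname{gph}\nabla\psi}(\bar x,0)+P^\circ\times\{0\}. \tag{8}$$

For $k\in\mathbb N$, let $\zeta_k$ minimize the coercive function
$$\zeta\mapsto\gamma(\zeta)+\tfrac12\|\Pi_P(w-\zeta)\|^2+\tfrac1{2k}\|\zeta\|^2.$$
Put $a_k:=\Pi_P(w-\zeta_k)$ and $u_k:=a_k-\zeta_k/k$. Comparison with $\zeta=0$ shows that $\|a_k\|^2+\|\zeta_k\|^2/k\le\|w\|^2$. Hence $\zeta_k/k\to0$, and along a subsequence $a_k$ and $u_k$ converge to the same vector $u\in P$.

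By (3), $u_k\in\widehat\partial\gamma(\zeta_k)$. Lemma 3.1 and (8) give $\langle\zeta_k,u_k\rangle\ge0$ and a vector $z_k\in\partial^2\psi(\bar x)(u_k)$ with $\zeta_k-z_k\in P^\circ$. Using (3) again, we find
$$w-a_k-z_k=(w-\zeta_k-a_k)+(\zeta_k-z_k)\in P^\circ, \tag{9}$$
$$\langle w-a_k,a_k\rangle=\langle\zeta_k,a_k\rangle=\langle\zeta_k,u_k\rangle+\|\zeta_k\|^2/k\ge0. \tag{10}$$

The sequence $z_k$ is bounded. Otherwise, along a subsequence, $\|z_k\|\to\infty$ and $z_k/\|z_k\|$ tends to a unit vector in $\partial^2\psi(\bar x)(0)$. By (9), this vector lies in $-P^\circ$, contrary to (6). So we may assume that $z_k\to z\in\partial^2\psi(\bar x)(u)$. Letting $k\to\infty$ in (9) and (10) gives (7).

In the general case, apply what we have proved to
$$\widetilde\psi:=\frac{\tau}{1+\tau c}\Big(\psi-\langle\nabla\psi(\bar x),\cdot\rangle-\frac c2\|\cdot-\bar x\|^2\Big),\qquad\widetilde w:=\frac w{1+\tau c}.$$
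By (4), condition (6) is unchanged. We obtain $u\in P$ and $\widetilde z=\frac\tau{1+\tau c}(z-cu)$, with $z\in\partial^2\psi(\bar x)(u)$, such that $\widetilde w-u-\widetilde z\in P^\circ$ and $\langle\widetilde w-u,u\rangle\ge0$. Multiplying both relations by $1+\tau c$ gives (7). ∎

### 3.3 Sparse Optimization with Mixed Constraints

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad x\in\Omega:=\Phi\cap\mathcal S, \tag{SP}$$
where $\mathcal S:=\{x:\|x\|_0\le s\}$,
$$\Phi:=\{x:g_i(x)\le0,\ i=1,\dots,m,\ \ h_j(x)=0,\ j=1,\dots,l\},$$
and $f,g_i,h_j$ are of class $C^1$. Its Lagrangian is $L(x,\lambda,\mu):=f(x)+\langle\lambda,g(x)\rangle+\langle\mu,h(x)\rangle$.

Fix $\bar x\in\Omega$. Let $\bar J$ be its support, and put
$$I(\bar x):=\{i:g_i(\bar x)=0\},\qquad\mathcal J(\bar x):=\{J\subset\{1,\dots,n\}:J\supset\bar J,\ |J|=s\}.$$
For an index set $J$, let $\mathbb R^n_J:=\operatorname{span}\{e_i:i\in J\}$, and let $\nabla_J$ be the gradient in the variables indexed by $J$. We write $f_J$ and $L_J$ for the restrictions of $f$ and $L(\cdot,\bar\lambda,\bar\mu)$ to $\mathbb R^n_J$, where $(\bar\lambda,\bar\mu)$ is the multiplier under consideration. Their second-order subdifferentials are computed in $\mathbb R^n_J$.

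The set of *S-multipliers* is
$$\Lambda^S(\bar x):=\{(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l:\lambda_ig_i(\bar x)=0\ \forall i,\ \ \nabla_JL(\bar x,\lambda,\mu)=0\ \forall J\in\mathcal J(\bar x)\},$$
and the *critical cone* associated with $J\in\mathcal J(\bar x)$ is
$$\mathcal C_J:=\{d\in\mathbb R^n_J:\langle\nabla f(\bar x),d\rangle=0,\ \langle\nabla g_i(\bar x),d\rangle\le0\ \forall i\in I(\bar x),\ \langle\nabla h_j(\bar x),d\rangle=0\ \forall j\}.$$

**Definition 3.2** (cf. [14, 21]). (i) Condition (LI) holds at $\bar x$ if the vectors $\nabla_{\bar J}g_i(\bar x)$, $i\in I(\bar x)$, and $\nabla_{\bar J}h_j(\bar x)$, $j=1,\dots,l$, are linearly independent.

(ii) The point $\bar x$ is a *local optimal solution* if
$$f(x)\ge f(\bar x)+\tfrac c2\|x-\bar x\|^2\quad\text{for all }x\in\Omega\text{ near }\bar x \tag{11}$$
holds with $c=0$. It is an *isolated local solution of order 2* if (11) holds with some $c>0$.

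**Theorem 3.3.** *Suppose that (11) holds with $c\ge0$ and that (LI) holds at $\bar x$. Then $\Lambda^S(\bar x)$ has exactly one element $(\bar\lambda,\bar\mu)$. Let $J\in\mathcal J(\bar x)$, and let $P\subset\mathcal C_J$ be a closed convex cone whose polar in $\mathbb R^n_J$ satisfies*
$$\partial^2L_J(\bar x)(0)\cap(-P^\circ)=\{0\}. \tag{12}$$
*Then, for every $w\in\mathbb R^n_J$ and $\tau>0$, there exist $u\in P$ and $z\in\partial^2L_J(\bar x)(u)$ satisfying (7). In particular, $\langle z,u\rangle\ge c\|u\|^2$.*

*Proof.* For each $J\in\mathcal J(\bar x)$, the point $\bar x$ minimizes $f_J$ locally on $\Phi\cap\mathbb R^n_J$, and the active gradients of this problem are linearly independent. Hence it has a Karush–Kuhn–Tucker multiplier. By (LI), the stationarity equations indexed by $\bar J$ determine this multiplier, so it does not depend on $J$. This proves the first assertion.

Now fix $J$ and put
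$$X:=\{x\in\Phi\cap\mathbb R^n_J:g_i(x)=0\text{ whenever }\bar\lambda_i>0\}.$$
We have $X\subset\Omega$, $L_J=f$ on $X$, and $\nabla L_J(\bar x)=0$. By Lemma 2.1(v), the normal cone $N_X(\bar x)$ in $\mathbb R^n_J$ is generated by the vectors $\nabla_Jg_i(\bar x)$ with $i\in I(\bar x)$, the vectors $-\nabla_Jg_i(\bar x)$ with $\bar\lambda_i>0$, and the vectors $\pm\nabla_Jh_j(\bar x)$.

For $d\in\mathcal C_J$, stationarity gives $\sum_i\bar\lambda_i\langle\nabla g_i(\bar x),d\rangle=0$. Thus $\langle\nabla g_i(\bar x),d\rangle=0$ whenever $\bar\lambda_i>0$. Hence $N_X(\bar x)\subset\mathcal C_J^\circ\subset P^\circ$, and Theorem 3.2 applies to $\psi=L_J$ in $\mathbb R^n_J$. ∎

Without functional constraints we can take $P=\mathbb R^n_J$, and then (LI) and (12) hold automatically.

**Corollary 3.1.** *Let $\bar x$ be a local minimizer of a $C^1$ function $f$ on $\mathcal S$. For every $J\in\mathcal J(\bar x)$, $w\in\mathbb R^n_J$ and $\tau>0$, there exist $u\in\mathbb R^n_J$ and $z\in\partial^2f_J(\bar x)(u)$ with $u+\tau z=w$ and $\langle z,u\rangle\ge0$.*

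**Remark 3.2.** (i) For equality constraints and $P=\mathcal C_J$, condition (12) says that no nonzero linear combination of the vectors $\nabla_Jh_j(\bar x)$ lies in $\partial^2L_J(\bar x)(0)$.

(ii) The proof of Theorem 3.3 also works with $L(\cdot,\bar\lambda,\bar\mu)$ in place of $L_J$ and with polars taken in $\mathbb R^n$. For $C^{1,1}$ data, (12) always holds. Given $d\in\mathcal C_J\setminus\{0\}$, take $P=\mathbb R_+d$ and $w=d$. Then $u\ne0$, since $u=0$ would force $z=0$ and $d\in P^\circ$. After rescaling, we get $z\in\partial^2L(\bar x,\bar\lambda,\bar\mu)(d)$ with $\langle z,d\rangle\ge c\|d\|^2$. This is the necessary condition of [14].

(iii) When $\|\bar x\|_0=s$, the qualification used in [14] asks only for independence of the full gradients. This does not suffice for a statement about every multiplier. Take $n=2$, $s=1$, $\bar x=(1,0)$, $f=0$ and $h(x)=x_2-(x_1-1)^2$. Then $\mu=1$ is an S-multiplier, but $L_{\{1\}}=-(x_1-1)^2$.

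The first example shows that the new condition can exclude a stationary point on which the Fréchet condition is silent.

**Example 3.1.** Let $n=3$, $s=2$, $\Phi=\mathbb R^3$, $\bar x=(1,1,0)$ and $f(x)=\alpha(x_1-1)+\beta(x_2-1)$, where $\alpha'(0)=\beta'(0)=0$ and
$$\alpha'(t)=|t|^{1/2}\sin(1/t),\qquad\beta'(t)=-t(2+\sin\ln|t|)\qquad(t\neq0).$$
Here $\nabla f(\bar x)=0$ and $J=\{1,2\}$. The gradient is not calm at $\bar x$, and $f$ is not prox-regular there.

At the origin, the contingent cones to the graphs of $\alpha'$ and $\beta'$ both contain the lines of slopes $-1$ and $-3$. Their Fréchet normal cones are therefore trivial, and $\widehat\partial^2f_J(\bar x)(u)=\emptyset$ for all $u\ne0$.

Since $|\beta''(t)+2|\le\sqrt2$ for $t\neq0$, every $z\in\partial^2f_J(\bar x)(u)$ satisfies $z_2=-\sigma u_2$ for some $\sigma>0$. If $u+z=e_2$, then $z_1=-u_1$ and $u_2\ne0$, so $\langle z,u\rangle=-u_1^2-\sigma u_2^2<0$. By Corollary 3.1, $\bar x$ is not a local optimal solution.

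The second example shows that (12) cannot be omitted. Without it, $\partial^2L_J(\bar x)$ may fail to distinguish a minimum from a maximum, even when it has negative curvature in every critical direction.

**Example 3.2.** Let $a\in\mathbb R$ and $\kappa(r):=\ln\ln(1/r)$. Near $0\in\mathbb R^2$, put $\psi_a(0):=0$ and
$$\psi_a(y):=-\tfrac12y_1^2+\tfrac12\big(\kappa(\|y\|)y_2-ay_1\big)^2.$$
With $r=\|y\|$, we have $\psi_a(y)=\frac12\langle H(r)y,y\rangle$, where $H(r)=-e_1e_1^\top+bb^\top$ and $b=(-a,\kappa(r))^\top$. Since $rH'(r)\to0$ and $r^2H''(r)\to0$ as $r\to0^+$,
$$\nabla\psi_a(y)=H(r)y+o(r),\qquad\nabla^2\psi_a(y)=H(r)+o(1).$$
Thus $\psi_a$ is $C^1$ and $\nabla\psi_a(0)=0$. We claim that, for every $a$,
$$\operatorname{gph}\partial^2\psi_a(0)=\Sigma:=\{(u,z):u_2=0,\ z_1=-u_1\}. \tag{13}$$

For $y\ne0$, the graph of $\widehat\partial^2\psi_a(y)$ is the plane $\{(u,\nabla^2\psi_a(y)u)\}$. Its elements with $u=(1,a/\kappa)$ and $u=(0,1/\kappa^2)$ tend to $(e_1,-e_1)$ and $(0,e_2)$ as $y\to0$. So these planes converge to $\Sigma$.

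At $y=0$, consider the curves $y=t(1,a/\kappa(|t|))$ and $y=(0,t)$. Along the first, $\kappa(\|y\|)-\kappa(|t|)\to0$. The two curves show that $\pm(e_1,-e_1)$ and $\pm(0,e_2)$ are tangent to $\operatorname{gph}\nabla\psi_a$ at the origin. Hence $\operatorname{gph}\widehat\partial^2\psi_a(0)\subset\Sigma$, and (13) follows.

Now take $n=3$, $s=2$, $\bar x=(1,1,0)$, $h(x)=x_2-1$, and $f(x)=\psi_a(x_1-1,x_2-1)$ near $\bar x$. Then (LI) holds, $\bar\mu=0$ and $\mathcal C_J=\mathbb Re_1$. On $\Omega$ near $\bar x$,
$$f(x)=\tfrac12(a^2-1)(x_1-1)^2.$$
So $\bar x$ is an isolated local solution of order 2 for $a=2$, and a strict local maximizer for $a=0$. By (13), both problems have the same $\partial^2L_J(\bar x)$, and $\langle z,u\rangle=-\|u\|^2$ on its graph. In particular, (7) fails for $P=\mathcal C_J$ and $w=e_1$. Condition (12) is violated because $e_2\in\partial^2L_J(\bar x)(0)$.

## 4 Second-Order Sufficient Optimality Conditions

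The functions $\pm|x|^{3/2}$ have the same limiting second-order subdifferential at $0$. A sufficient condition must therefore exclude infinite negative curvature by a separate hypothesis. We use a one-sided bound at the reference point only.

**Definition 4.1.** The gradient of a $C^1$ function $\psi$ is *calm from below* at $\bar x$ if there is $\rho>0$ such that
$$\langle\nabla\psi(x)-\nabla\psi(\bar x),x-\bar x\rangle\ge-\rho\|x-\bar x\|^2\quad\text{for all }x\text{ near }\bar x. \tag{14}$$

This holds, for instance, for the sum of a $C^{1,1}$ function and a convex $C^1$ function. The next lemma takes the place of the Taylor formula.

**Lemma 4.1.** *Let $\psi$ be $C^1$ and satisfy (14). Let $d$ be a unit vector with*
$$\liminf_{t\to0^+,\ d'\to d}\frac{\psi(\bar x+td')-\psi(\bar x)-t\langle\nabla\psi(\bar x),d'\rangle}{t^2}\le0.$$
*Then every neighborhood of $d$ contains a vector $u$ for which some $z\in\partial^2\psi(\bar x)(u)$ satisfies $\langle z,u\rangle\le0$.*

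*Proof.* We may assume that $\bar x=0$, $\psi(0)=0$ and $\nabla\psi(0)=0$. The function
$$q(y):=\liminf_{t\to0^+,\ y'\to y}\psi(ty')/t^2$$
is lower semicontinuous and positively homogeneous of degree two, and $q(d)\le0$. Integrating (14) along rays gives $q\ge-\frac\rho2\|\cdot\|^2$.

Put $e(y):=y-\Pi_{\mathbb R_+d}(y)$. By (3), $\nabla\frac12\|e(\cdot)\|^2=e$ and $\langle e(y),y\rangle=\|e(y)\|^2$. Fix $M\ge2\rho$, let $\varepsilon:=1/(4M)$, and define
$$T:=T_{\operatorname{gph}\nabla\psi}(0,0),\qquad F(y,p):=\langle p,y\rangle+\varepsilon\|p\|^2+\tfrac M2\|e(y)\|^2.$$

We first find $(\hat y,\hat p)\in T$ with $\|\hat y\|=1$ and $F(\hat y,\hat p)\le0$. Let $\hat y$ minimize $2q+M\|e(\cdot)\|^2$ on the unit sphere, with minimum value $\nu\in[-\rho,0]$. By homogeneity,
$$\theta(y):=\tfrac\nu2\|y\|^2-\tfrac M2\|e(y)\|^2\le q(y)\quad\text{for all }y,$$
with equality at $\hat y$. Choose $t_k\to0^+$ and $y_k\to\hat y$ with $\psi(t_ky_k)/t_k^2\to q(\hat y)$. Let $y_k'$ minimize
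$$y\mapsto\psi(t_ky)/t_k^2-\theta(y)+\|y-\hat y\|^2$$
on the closed unit ball centered at $\hat y$. Every cluster point $y'$ of $y_k'$ satisfies $q(y')-\theta(y')+\|y'-\hat y\|^2\le0$, so $y_k'\to\hat y$. The first-order condition at $y_k'$ then gives
$$\nabla\psi(t_ky_k')/t_k\to\hat p:=\nu\hat y-Me(\hat y).$$
Thus $(\hat y,\hat p)\in T$. Since $\|\hat p\|^2\le2\nu^2+2M^2\|e(\hat y)\|^2$, we get $F(\hat y,\hat p)\le\nu(1+2\varepsilon\nu)\le0$.

Next, (14) implies that $\langle p,y\rangle\ge-\rho\|y\|^2$ on $T$. Hence $F$ attains a minimum value $\sigma\in[-\rho,0]$ on $\{(y,p)\in T:\|y\|=1\}$. Fix a minimizer $(y,p)$. Then
$$\varepsilon\|p\|^2+\tfrac M2\|e(y)\|^2\le\rho. \tag{15}$$
The function $(y',p')\mapsto F(y',p')-\sigma\|y'\|^2$ is nonnegative on the cone $T$ and vanishes at $(y,p)$. Put
$$b:=Me(y)-2\sigma y,\qquad u:=y+2\varepsilon p,\qquad z:=-p-b.$$
Lemma 2.1(ii) gives $(z,-u)\in N_T(y,p)$, so $z\in\partial^2\psi(0)(u)$ by Lemma 2.1(iii). Using $F(y,p)=\sigma$ and $8\varepsilon\rho\le1$, we compute
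$$\begin{aligned}\langle z,u\rangle&=\sigma-\tfrac M2\|e(y)\|^2-\varepsilon\|p\|^2-2\varepsilon\langle b,p\rangle\\&\le\sigma-\tfrac M2\|e(y)\|^2+\varepsilon\|b\|^2\le\sigma(1+8\varepsilon\sigma)\le0.\end{aligned}$$
Finally, (15) gives $\|u-y\|\le\sqrt{\rho/M}$ and $\|e(y)\|\le\sqrt{2\rho/M}$. As $\|y\|=1$, it follows that $u\to d$ when $M\to\infty$. ∎

**Theorem 4.1.** *Let $\bar x\in\Omega$ and $(\bar\lambda,\bar\mu)\in\Lambda^S(\bar x)$. Suppose that, for every $J\in\mathcal J(\bar x)$:*

(i) *$\nabla L_J$ is calm from below at $\bar x$;*

(ii) *each $d\in\mathcal C_J\setminus\{0\}$ has a neighborhood $V$ in $\mathbb R^n_J$ such that $\langle z,u\rangle>0$ for all $u\in V$ and $z\in\partial^2L_J(\bar x)(u)$.*

*Then $\bar x$ is an isolated local solution of order 2 of (SP).*

*Proof.* Otherwise there are $x_k\in\Omega\setminus\{\bar x\}$ with $t_k:=\|x_k-\bar x\|\to0$ and $f(x_k)-f(\bar x)<t_k^2/k$. Along a subsequence, all $x_k$ lie in one subspace $\mathbb R^n_J$ with $J\in\mathcal J(\bar x)$, and $(x_k-\bar x)/t_k$ tends to a unit vector $d$.

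First-order expansions give $\langle\nabla f(\bar x),d\rangle\le0$, $\langle\nabla g_i(\bar x),d\rangle\le0$ for $i\in I(\bar x)$, and $\langle\nabla h_j(\bar x),d\rangle=0$ for all $j$. Since $\nabla L_J(\bar x)=0$, we also have $\langle\nabla f(\bar x),d\rangle\ge0$. Thus $d\in\mathcal C_J$. Moreover,
$$L_J(x_k)-L_J(\bar x)\le f(x_k)-f(\bar x)<t_k^2/k.$$
Lemma 4.1, applied to $L_J$, now contradicts (ii). ∎

**Remark 4.1.** (i) The proof also works with $L(\cdot,\bar\lambda,\bar\mu)$ in place of $L_J$ and neighborhoods in $\mathbb R^n$. For $C^{1,1}$ data, hypothesis (i) is automatic. In that case, hypothesis (ii) need only be checked at $u=d$, because $\partial^2L$ is locally bounded and has closed graph. This recovers the sufficient condition of [14].

(ii) Hypothesis (i) cannot be omitted. In Example 3.2, replace $\psi_a$ by $-\psi_2$. The graph of $\partial^2L_J(\bar x)$ becomes $\{(u,z):u_2=0,\ z_1=u_1\}$, so (ii) holds, with nonempty values at all critical directions. Yet $\bar x$ is a strict local maximizer on $\Omega$.

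**Example 4.1.** Let $n=3$, $s=2$, $\bar x=(1,1,0)$, and
$$f(x)=(x_1-1)^2-(x_2-1)^2+\max\{x_2-1,0\}^{3/2},\qquad h(x)=x_2-1+|x_1-1|^{3/2}.$$
Neither function is $C^{1,1}$ around $\bar x$. Here $J=\{1,2\}$, $\bar\mu=0$ and $\mathcal C_J=\mathbb Re_1$. The last term of $f$ is convex. Hence (14) holds with $\rho=2$, and $\langle z,u\rangle\ge2u_1^2-2u_2^2$ for $z\in\partial^2L_J(\bar x)(u)$. By Theorem 4.1, $\bar x$ is an isolated local solution of order 2.

## 5 Application to Nonsmooth Sparse Optimization

In Theorem 3.1, differentiability served only to verify admissibility. We now show that a chain rule along curves is enough.

**Definition 5.1.** A lower semicontinuous function $\varphi:\mathbb R^n\to\overline{\mathbb R}$ has the *chain rule property* at $(\bar x,0)\in\operatorname{gph}\partial\varphi$ if this point has an open neighborhood $W$ such that $W\cap\operatorname{gph}\partial\varphi$ is closed in $W$ and
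$$\varphi(x(a))-\varphi(x(0))=\int_0^a\langle p(t),\dot x(t)\rangle\,dt \tag{16}$$
for every Lipschitz curve $(x(\cdot),p(\cdot)):[0,a]\to W\cap\operatorname{gph}\partial\varphi$.

**Theorem 5.1.** *Let $\bar x$ be a local minimizer of $\varphi$, and let $\varphi$ have the chain rule property at $(\bar x,0)$. Then all assertions of Theorem 3.1 hold with $f$, $\operatorname{gph}\nabla f$ and $\partial^2f(\bar x)$ replaced by $\varphi$, $\operatorname{gph}\partial\varphi$ and $\partial^2\varphi(\bar x,0)$.*

*Proof.* Put $G:=\operatorname{gph}\partial\varphi$. Subtracting $\frac c2\|\cdot-\bar x\|^2$ preserves the chain rule property, so it suffices to show that $(\varphi,G)$ is admissible. Property (a) holds after shrinking $W$.

To prove (b), let $\varphi+\Theta$ have a local minimum on $G$ at $\omega_0=(x_0,p_0)\in W$. Suppose that
$$\ell:=-(p_0,0)-\nabla\Theta(\omega_0)\notin N_G(\omega_0).$$
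By Lemma 2.1(i), there are $\delta>0$ and an open neighborhood $W_0\subset W$ of $\omega_0$ such that $\operatorname{dist}(\ell,N_G(\omega))\ge\delta$ for all $\omega\in G\cap W_0$.

Fix such an $\omega$, and let $v$ be a point of $T_G(\omega)$ nearest to $\ell$. By Lemma 2.1(ii) and (iii), $\ell-v\in N_G(\omega)$, so $\|v\|\ge\delta$. Since $T_G(\omega)$ is a cone, $\langle\ell,v\rangle=\|v\|^2$. Thus $v/\|v\|$ belongs to $T_G(\omega)$ and to the compact convex set
$$K:=\{v':\|v'\|\le1,\ \langle\ell,v'\rangle\ge\delta\}.$$

Theorem 2.1 gives a Lipschitz curve $\omega(t)=(x(t),p(t))$ in $G\cap W_0$ with $\omega(0)=\omega_0$ and $\dot\omega\in K$ almost everywhere. By (16),
$$\varphi(x(t))+\Theta(\omega(t))-\varphi(x_0)-\Theta(\omega_0)=\int_0^t\big\langle(p(r),0)+\nabla\Theta(\omega(r)),\dot\omega(r)\big\rangle\,dr\le-\delta t+o(t).$$
This contradicts local minimality at $\omega_0$. ∎

A locally Lipschitz function $f$ is *path differentiable* [6] if, for every absolutely continuous curve $x(\cdot)$ and almost every $t$,
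$$(f\circ x)'(t)=\langle v,\dot x(t)\rangle\qquad\forall v\in\partial f(x(t)).$$
Locally Lipschitz functions that are Clarke regular (in particular, $C^1$) or semialgebraic are path differentiable [8, Section 5].

We return to (SP), now with $\Phi=\phi^{-1}(D)$, where $\phi$ is a $C^1$ mapping and $D$ is a closed convex cone. The next result needs neither a unique multiplier nor condition (12).

**Corollary 5.1.** *Let $f$ be path differentiable, and let $\bar x$ be a local optimal solution of (SP). Suppose that the restricted Robinson constraint qualification of [20] holds, that is,*
$$0\in\operatorname{int}\{\phi(\bar x)+\nabla\phi(\bar x)\mathbb R^n_{\bar J}-D\}.$$
*Then, for every $w\in\mathbb R^n$ and $\tau>0$, there exist $u$ and $z\in\partial^2(f+\delta_\Omega)(\bar x,0)(u)$ with $u+\tau z=w$ and $\langle z,u\rangle\ge0$.*

*Proof.* The function $\varphi:=f+\delta_\Omega$ is continuous on its closed domain, so $\operatorname{gph}\partial\varphi$ is closed. Also, $\partial\varphi\subset\partial f+N_\Omega$ by [22, Exercise 10.10]. By Theorem 5.1, it suffices to prove (16). This will follow once we show that $\dot x(t)\perp N_\Omega(x(t))$ almost everywhere, for every Lipschitz curve in $\Omega$ near $\bar x$.

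The constraint qualification implies that no nonzero $\lambda\in N_D(\phi(x))$ has $\nabla\phi(x)^\top\lambda\perp\mathbb R^n_{\bar J}$ when $x=\bar x$. By Lemma 2.1(i), the same holds at all nearby $x\in\Phi$. Near $\bar x$, the set $\Omega$ is the union of the closed sets $\Omega_J:=\Phi\cap\mathbb R^n_J$, $J\in\mathcal J(\bar x)$. Hence, by Lemma 2.1(v),
$$N_\Omega(x)\subset\bigcup_{J:\,x\in\Omega_J}N_{\Omega_J}(x)=\bigcup_{J:\,x\in\Omega_J}T_{\Omega_J}(x)^\circ.$$
Almost every $t$ with $x(t)\in\Omega_J$ is a density point of the set of such parameters and a point of differentiability of $x(\cdot)$. At such a point, $\pm\dot x(t)\in T_{\Omega_J}(x(t))$. This gives the required orthogonality. ∎

A classical pathological function shows that Lipschitz continuity cannot replace the chain rule property.

**Example 5.1.** Let $E\subset\mathbb R$ be measurable, with both $E$ and its complement meeting every interval in positive measure. Put $\varphi(x):=\int_0^x(2\chi_E(t)-1)\,dt$, where $\chi_E$ is the characteristic function of $E$. For $|a|<1$, the function $x\mapsto\varphi(x)-ax$ is monotone on no interval, so its local minimizers are dense. Hence $\operatorname{gph}\partial\varphi=\mathbb R\times[-1,1]$. At every local minimizer $\bar x$ of $\varphi$, the graph of $\partial^2\varphi(\bar x,0)$ is therefore $\{(0,0)\}$, and (2) fails.

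## 6 Conclusions

We have shown that the limiting second-order subdifferential gives a nonvacuous necessary condition at every local minimizer of a $C^1$ function, and more generally of any function with the chain rule property. For sparse programs with $C^1$ data, we obtained necessary and sufficient conditions in terms of the Lagrangian. Their additional hypotheses (12) and (14) are automatic for $C^{1,1}$ data and cannot be omitted. Some gap between the two kinds of conditions is unavoidable, since by Example 3.2 a minimizer and a maximizer can have the same limiting second-order subdifferential.

One question is left open. We do not know whether, for a general $C^1$ function, $\gamma$ in (1) can always be replaced by a positive semidefinite quadratic form on a subspace, extended by $+\infty$ outside it.
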